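# Sample Complexity of Best-arm Identification under an Adversarial Attack that Must Learn the Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples best-arm identification needs under reward poisoning. The attacker sees each chosen arm and its reward, and may alter the rewards by a total of $C$. As in the original attack model [1], it is not told which arm is which. For Gaussian arms with gaps $\Delta_j$, I prove that the sample complexity at confidence $1-\delta$ is

$$\sum_j \Delta_j^{-2}+\min\Big\{\frac{C^2}{\delta},\ C\sum_j \Delta_j^{-1}\Big\},$$

instance by instance, up to logarithmic factors and a factor $\delta^{-o(1)}$. The lower bound is an attack that applies to every learner. Existing defenses pay the second term of the minimum, which grows with the number of arms. I also prove that an overhead of about $C^2$ suffices for any sequential Gaussian experiment over a finite model class.

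## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and observes a noisy reward. In best-arm identification, it must find the arm of highest mean with as few pulls as possible.

Such learners can be misled. Jun et al. [1] showed that small reward perturbations make the upper confidence bound (UCB) algorithm pull a target arm almost always. They stress that their attacker does not know the means, and they regard an *oracle* attacker that does know them as impractical. Pendyala [2] bounded the number of rounds after which this attack makes a UCB identification policy stop at the target. The general question behind that result is how many samples an attacker can force on the best possible learner.

Existing defenses answer this question for the oracle. They widen the confidence interval of every arm by $C/N$ after $N$ pulls [3][4]. The learner then pays for the whole attack budget on each of the $K$ arms.

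An attacker that must learn can be much weaker. To keep the best arm looking ordinary, it must start paying before it knows which arm that is. It therefore suffices to protect the arms that have looked good at some point in the past. With constant gaps and confidence, the sample complexity falls from order $K+KC$ to order $K+\min\{C^2,KC\}$, ignoring logarithms. A budget of $\sqrt K$ can thus be absorbed at nearly the attack-free cost, where previously only a polylogarithmic budget could.

Section 2 gives the attack model and the two bounds. Section 3 describes the learner and validates its stopping condition. Section 4 proves the sample complexity bounds, and Section 5 treats general experiments. Sections 6 and 7 contain related work and conclusions.

## 2 Attack by an adversary that must learn

Arm $j$ has independent $\mathcal N(\mu_j,1)$ rewards, where $1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$. The arms are presented under uniformly random labels, as is standard for instance-wise bounds [5]. All probabilities include this labelling. Otherwise the attacker could have the right guess hard-wired into it.

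In round $t$ the learner pulls a label, which belongs to some arm $I_t$. The attacker sees the label and the raw reward $r_t^0$, and the learner receives $r_t=r_t^0-\alpha_t$. The attack $\alpha_t$ may depend on all labels and raw rewards so far, on private randomness, on the learner's algorithm and on the vector $\mu$. It has no other access to the labelling. On every sample path $\sum_t|\alpha_t|\le C$, and the learner knows $C$.

**Notation:**

$$
\begin{aligned}
\Delta_j&:=\mu_1-\mu_j,\qquad H:=\sum_{j\ge2}\Delta_j^{-2},\qquad G:=\sum_{j\ge2}\Delta_j^{-1}\\
N_i,\ \hat\mu_i&:=\text{current pull count and post-attack empirical mean of arm } i\\
S_i(n)&:=\text{sum of the first } n \text{ raw rewards of arm } i\\
A_i(n)&:=\text{sum of } |\alpha_t| \text{ over the first } n \text{ pulls of arm } i\\
L&:=\log\big(2H(C+2)/\delta\big),\qquad \kappa:=\exp\big(3\sqrt{\log(1/\delta)}\big)
\end{aligned}
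$$

Each arm's infinite reward sequence is regarded as drawn in advance. Throughout, $\delta\le1/2$ and implicit constants are absolute.

A learner is *safe* if, for every $\mu$ and every attacker, it outputs a suboptimal arm with probability at most $\delta$. It *finishes within $T$ on $\mu$* if, for every attacker, it outputs the best arm by round $T$ with probability at least $1-\delta$.

**Theorem 1:** *There is a deterministic safe learner, given only $K$, $C$ and $\delta$, that finishes on every $\mu$ within*

$$O\big(HL+L^7\min\{\kappa C^2/\delta,\ CG\}\big).$$

**Theorem 2:** *There are absolute constants $c,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\mu\in[0,1/2]^K$. If a safe learner, even one designed for $\mu$, finishes within $T$ on $\mu$, then*

$$T\ge c\Big(H\log\frac1\delta+\frac{\min\{C^2/\delta,\ CG\}}{\log^2H}\Big).$$

For comparison, safety against an oracle costs order $CG$ on all these instances. Suppose arm $j$ is raised by $2\Delta_j$, so that it becomes best. An oracle can cancel the change for $\lfloor C/(2\Delta_j)\rfloor$ pulls. On the unattacked $\mu$, the learner therefore outputs arm 1 with $N_j\le C/(2\Delta_j)$ with probability at most $\delta$. Summing over $j$ gives $T\ge(1-2\delta)CG/2$.

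## 3 Best-arm identification using guarded UCB

Let $\bar N$ be the least power of two that is at least $\max\{1,C^2\}$. Put

$$\ell=\log\frac{16K\bar N^2}{\delta},\qquad \beta(n)=\sqrt{\frac2n\log\frac{16K\max\{n,\bar N\}^2}{\delta}},\qquad m(n)=\frac Bn .$$

Here $B$ is the least power of two that is at least $c_0\ell^3\kappa\bar N/\delta$, for a large absolute constant $c_0$. Note that $4\le\ell=O(L)$, that $\log_2\bar N\le\ell$, and that $\beta$ is decreasing.

**Sweeps.** A *sweep* takes a set of arms with a common count $n$ and pulls them round-robin until each has count $2n$. The initial sweep takes all arms from count 0 to count 1.

**Rankings.** The *checkpoints* are 0, the powers of two up to $\bar N$, and every $\max\{1,\lfloor n/(32\ell)\rfloor\}$-th integer between consecutive powers $n$ and $2n\le\bar N$. There are $Q=O(\ell^2)$ of them. Whenever the common count in a sweep is a checkpoint, including at the start and at the end, the arms of that sweep are ranked by observed reward sum. Rank 1 is the highest, and ties are broken by label.

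**Guarding.** An arm of count $n$ is *guarded* if $n<\bar N$ and the arm has at some time held one of the top $m(n)$ ranks.

**Schedule.** The learner runs stages $s=0,1,2,\dots$, and stage 0 opens with the initial sweep. In stage $s$ it goes through $n=1,2,4,\dots$ with $n<\max\{2^s,\bar N\}$. If $n<2^s$, it sweeps all live arms of count $n$. Otherwise it sweeps only those of them that are guarded. At the end of stage $s$, every live arm is unguarded and has count at least $2^s$.

**Stopping condition.** Let $b$ be the largest value of $\hat\mu_i-\beta(N_i)-C/N_i$ seen at the end of any sweep so far. After each sweep, delete every live arm with

$$\hat\mu_i+2\beta(N_i)+\frac{C}{N_i}\mathbf 1\{i\text{ is guarded}\}<b. \tag{1}$$

Stop when at most one arm is left, and output it.

### 3.1 Validating the stopping condition

Let $E$ be the event that $|S_i(n)-n\mu_i|\le n\beta(n)$ for all $i$ and $n$. A union bound gives $P(E^c)\le\delta/4$, and $b\le\mu_1$ on $E$. It remains to show that the best arm is hardly corrupted whenever it is unguarded.

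The first lemma says that attacking the best arm is expensive while many arms resemble it. Let $R_j(t)$ be the likelihood of the raw rewards through round $t$ when the means of arms 1 and $j$ are exchanged, divided by their true likelihood. With the counts at round $t$,

$$\log R_j(t)=\Delta_j\big[S_j(N_j)-N_j\mu_j\big]-\Delta_j\big[S_1(N_1)-N_1\mu_1\big]-\tfrac12(N_1+N_j)\Delta_j^2. \tag{2}$$

If $N_1=N_j=k$, this equals $-\Delta_j(S_1(k)-S_j(k))$. Put $\Gamma_t=\sum_{j=1}^KR_j(t)$.

**Lemma 1:** $\mathbb E\sum_t|\alpha_t|\mathbf 1\{I_t=1\}\Gamma_t\le C$.

*Proof.* Condition on the attacker's randomness and the raw history through round $t$. This fixes $\alpha_t$ and the label pulled. The posterior probability of a labelling is proportional to its likelihood. Every labelling arises exactly once by taking a labelling that puts arm 1 at the pulled label and exchanging arm 1 with some arm $j\in\{1,\dots,K\}$. Hence $\mathbf 1\{I_t=1\}\Gamma_t$ has conditional expectation 1. Sum over $t$. ∎

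The second lemma covers the early pulls, under any sampling schedule. It uses the clone decomposition of [6].

**Lemma 2:** *Suppose $\Delta_{m+1}\le w$, $n_0\le\bar N$ and $n_0w^2\ell\le1/32$. Then for every $a>0$,*

$$P\big(E,\ A_1(n_0)>a/2\big)\le 4C/(am).$$

*Proof.* Assume $n_0\ge1$. Let $P_j$ be the law of the first $n_0$ rewards of arm $j$. Let $D$ be the set of sequences whose sum is within $\sqrt{2\ell n_0}$ of $n_0\mu_1$, and put $P'=P_1(\cdot\mid D)$. We have $P_1(D)\ge3/4$. On $D$, for $2\le j\le m+1$,

$$dP_j/dP_1\ge\exp\big(-w\sqrt{2\ell n_0}-n_0w^2/2\big)\ge2/3 .$$

Thus $P_j\ge P'/2$. We may therefore declare each of these $m$ arms a *clone* independently with probability $1/2$, drawing its first $n_0$ rewards from $P'$ if it is a clone and from $2P_j-P'$ otherwise.

Condition on the first $n_0$ rewards of arm 1 lying in $D$, which $E$ requires, and on the set of clones, of size $m'$. The initial blocks of arm 1 and of the clones are then i.i.d. So we may attach these blocks to the $m'+1$ labels involved, and attach later rewards to the arms. Condition on everything except the assignment of these $m'+1$ arms to these labels. That assignment is still uniform.

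*Open* such a label at the first moment when one of two things happens: the attack on its first $n_0$ pulls exceeds $a/2$ (a *hit*), or it is chosen for pull number $n_0+1$. The next label to be opened, and whether it is a hit, are determined by the arms behind the labels already opened. If no further label is ever opened, open the rest in a fixed order, without hits. It follows that the arms are opened in uniformly random order.

Fix the relative order of the clones. Arm 1 takes each position $k$ with probability $1/(m'+1)$. It is then hit exactly when the $k$-th opening is a hit in the run where arm 1 comes last. That run has at most $2C/a$ hits. Finally, $\mathbb E[1/(m'+1)]\le2/m$. ∎

**Lemma 3:** *With probability at least $1-\delta$, the event $E$ holds and $A_1(n)\le\sqrt n$ whenever a sweep leaves arm 1 unguarded at count $n$.*

*Proof.* For $n\ge\bar N$ we have $C\le\sqrt n$. Consider a power of two $n<\bar N$, so that $n<C^2$. Put

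$$m=m(n),\qquad w=\frac{4C\sqrt\ell}{n},\qquad a=\frac1{48w\ell}.$$

Then $a\le\sqrt n$ and

$$am\ge \frac{c_0}{192}\,\frac{\ell^{3/2}\kappa C}{\delta}. \tag{3}$$

If arm 1 is left unguarded at $n$, at least $m$ arms rank above it. On $E$, each of them has $n\Delta_j\le C+2n\beta(n)\le nw$. So we need only consider those $n$ for which $K>m$ and $\Delta_{m+1}\le w$.

*Early pulls.* Let $n_0$ be the largest of $1,2,4,\dots$ that is at most $1/(32w^2\ell)$, or 0 if there is none. Then $n_0<n$. By Lemma 2 and (3), the probability that $E$ holds and $A_1(n_0)>a/2$ for one of the at most $\ell$ values of $n$ is at most $\delta/4$.

*Between checkpoints.* Put $u_0=1$ and $u_k=\min\{1,4\beta(k)\}$ for $k\ge1$. Consecutive checkpoints $k<k'$ satisfy $u_k^2(k'-k)\le1$. At the moment when the sweep containing arm 1 leaves checkpoint $k$, let $J_k$ be the set of other arms in that sweep with $\Delta_j\le u_k$ and $R_j\ge e^{-2}$.

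Given the labelling and the past, the next $k'-k$ noise variables of each arm are fresh. For any one arm, their partial sums, multiplied by $u_k$, pass $x$ in a specified direction with probability at most $e^{-x^2/2}$. Apply this to arm 1 and to the arms of $J_k$, and use Markov's inequality and (2). Except with probability $3e^{-x^2/2}$,

$$\Gamma_t\ge\tfrac12|J_k|\,e^{-3-2x}\quad\text{at pulls } k+1,\dots,k' \text{ of arm 1}. \tag{4}$$

Take $x=\sqrt{2\log(12Q/\delta)}$. Then (4) holds for all checkpoints except with probability $\delta/4$, and $e^{2x}=O(\kappa\ell)$.

By Lemma 1, except with a further probability $\delta/4$,

$$\sum_t|\alpha_t|\mathbf 1\{I_t=1\}\Gamma_t\le4C/\delta. \tag{5}$$

*Late pulls.* Work on $E$ and outside these three exceptional events. Suppose that arm 1 is left unguarded at $n$ with $A_1(n)>a$.

We have $au_k\le1$ for $k\ge n_0$, and $a\le k\beta(k)$ for $k\ge\max\{n_0,1\}$. Indeed, if $n_0=0$ then $a<1$. Otherwise $n_0>1/(64w^2\ell)$, which gives $4\beta(k)\le1/a$ for $k\ge n_0$.

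Take a checkpoint $k\in[n_0,n)$ with $A_1(k)\le a$. Arm 1 has never held a top-$m$ rank, so at least $m$ arms rank above it when its sweep leaves $k$. At most $C/a\le m/2$ of them have $A_j(k)>a$. Each of the others has $S_1(k)-S_j(k)\le2a$. By $E$ and the previous paragraph, this gives $\Delta_j\le u_k$ and then $R_j\ge e^{-2}$. Hence $|J_k|\ge m/2$.

The attacker spends more than $a/2$ on arm 1 between count $n_0$ and the first checkpoint at which $A_1$ exceeds $a$. By (4), the left side of (5) is at least $am\,e^{-3-2x}/8$. By (3), this contradicts (5) when $c_0$ is large. So $A_1(n)\le a\le\sqrt n$. ∎

On the event of Lemma 3, the left side of (1) for arm 1 is always at least $\mu_1\ge b$. So the best arm is never deleted.

## 4 Sample complexity under attack

### 4.1 Proof of Theorem 1

Work on the event of Lemma 3. Once an arm $i$ has completed a sweep ending at count $k$,

$$b\ge\mu_i-2\beta(k)-2C/k. \tag{6}$$

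For $k\ge\bar N$, the right side is at least $\mu_i-4\beta(k)$.

**Lemma 4:** *At the end of stage $s$, $b\ge\mu_1-18\beta(2^s)$.*

*Proof.* Let $n\ge2^s$ be the count of arm 1. If $n\ge\bar N$, use (6). Otherwise consider the stage in which arm 1 reached count $n$ and was left unguarded.

Call arm $i$ *clean at $k$* if $A_i(k)\le\sqrt k$. Its observed mean at count $k$ is then within $2\beta(k)$ of $\mu_i$. For $k\le\bar N$, at most $C/\sqrt k\le m(k)/4$ arms are not clean at $k$. For $k=n,2n,\dots,\bar N$, put

$$y_k=\mu_1-4\big(\beta(n)+\beta(2n)+\dots+\beta(k)\big)\ge\mu_1-14\beta(n).$$

I claim that for each such $k$, either $b\ge y_k$ by the end of that stage, or its sweep ending at $k$ has at least $m(k)/4$ arms of mean at least $y_k$ in the top $m(k)$ ranks.

For $k=n$ this holds because arm 1 is clean and lies outside the top $m(n)$. Suppose the second alternative holds at $k<\bar N$. Those $m(k)/4=m(2k)/2$ arms are guarded. If one of them is deleted, then (1) gives $b>y_k$. Otherwise they all enter the next sweep, and at least $m(2k)/4$ of them are clean at $2k$. If all of these finish in the top $m(2k)$, the claim holds at $2k$. If one does not, then every clean arm in the top $m(2k)$ has mean at least $y_k-4\beta(2k)$, and the claim holds again.

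Finally take $k=\bar N$ and apply (6). ∎

The initial sweep uses $K=O(H)$ pulls. Classify every other pull by whether the arm was guarded when it was selected for the sweep.

*Unguarded pulls.* Let $A_j$ be the total attack on arm $j$. By Lemma 4, a suboptimal arm that is live at the end of stage $s$ satisfies $\Delta_j\le21\beta(2^s)+A_j/2^s$. Hence

$$2^s=O\big(L/\Delta_j^2+A_j/\Delta_j\big). \tag{7}$$

In stage $s+1$, each live arm receives at most $2^s$ unguarded pulls. That stage takes place only if a suboptimal arm is live. Since $\sum_jA_j\le C$, there are $O(HL+C/\Delta_2)$ unguarded pulls in all. Moreover, $C/\Delta_2\le H+\min\{C^2,CG\}$.

*Guarded pulls.* These occur only if $C>1$. Rankings are made in $O(\ell)$ stages, so there are $O(\ell^3)$ rankings. Thus $O(\ell^3m(n))$ arms are ever guarded at count $n$, and each receives $n$ pulls in its sweep. Summing over $n$, the total is

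$$O(\ell^4B)=O(\ell^7\kappa C^2/\delta).$$

For the bound in terms of $CG$, there are two cases.

* Suppose that in stage 0 some arm survives (1) unguarded at a count $n<\bar N$, and take the first such $n$. Arm 1 has been in every sweep so far. By (1) and (6), the top $m(n)$ arms of that sweep have gaps at most $5\beta(n)+3C/n\le9C\sqrt\ell/n$. So $G=\Omega(B/(C\sqrt\ell))$, and $\ell^4B=O(\ell^5CG)$.
* Otherwise all live arms move together until count $\bar N$ or until the learner stops. A suboptimal arm that survives at count $n$ has $\Delta_j\le5\beta(n)+4C/n$. So there are $O(HL+CG)$ guarded pulls.

This proves Theorem 1. ∎

The same count bounds the regret. If the learner commits to its output, then with probability at least $1-\delta$, at every horizon,

$$\sum_j\Delta_jN_j=O\big(GL+L^7\kappa C^2/\delta\big). \tag{8}$$

### 4.2 Proof of Theorem 2

First take no attack, and compare $\mu$ with the instance in which arm $j$ is raised by $2\Delta_j$. Stop the run at round $T$. The chain rule and data processing for relative entropy [7] give $2\Delta_j^2\,\mathbb EN_j\ge\log(1/(2.4\delta))$. Hence

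$$T\ge\tfrac12H\log\big(1/(2.4\delta)\big). \tag{9}$$

Now let $C>0$. I use two standard facts about a random walk with $\mathcal N(-d,1)$ steps, where $0<d\le1$ and $y\ge0$:

* It falls below $-y$ in expected time at most $(y+2)/d$.
* It ever reaches $[y,\infty)$ with probability between $e^{-2d(y+2)}$ and $e^{-2dy}$.

They follow from Wald's identity and exponential tilting, because the mean overshoot in the direction of the drift is at most 2.

**Choosing the parameters.** Let $c_1$ be a small absolute constant. Choose $h\ge0$ such that

$$\sum_{j\ge2}\frac{e^{-2h\Delta_j}}{\Delta_j}=\Phi:=\min\{G,\ c_1C/\delta\},$$

and read $1/h$ as $\infty$ if $h=0$. The arms with $\Delta_j\ge\Delta_2+(\log K)/(2h)$ together contribute less than arm 2 does. The other gaps can be covered by $O(\log H)$ intervals of the form

$$[\Delta,\ \Delta+\min\{\Delta/2,1/h\}],\qquad \Delta_2\le\Delta\le1/2 .$$

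So one of these intervals contributes at least $\Phi/Z$, where $Z=O(\log H)$. Fix its left endpoint $\Delta$ and its set $J$ of arms. Then

$$M:=|J|e^{-2h\Delta}\ge\Delta\Phi/Z. \tag{10}$$

**The attack.** Take $\delta_0=1/240000$. The attacker *watches* each label independently with probability $p=2400\delta\le0.01$. Let $\nu_i$ be the first $n\ge0$ with $S_i(n)-n\mu_1\ge h$.

On each pull of a watched arm after count $\nu_i$, the attacker sets $\alpha_t=2\Delta$. It *releases* the arm permanently once the sum of $r_t^0-\mu_1-\Delta/4$ over these pulls has fallen below $-10/\Delta$. It stops altogether when it cannot afford another attack. This strategy does not use the labelling.

Run the attack on $\mu$. The *full cost* of an arm is what would be spent on it with unlimited pulls and budget. For $j\ge2$ its mean is at most

$$p\,e^{-2h\Delta_j}\cdot2\Delta\cdot\frac{10/\Delta+2}{\Delta_j}\le\frac{22p\,e^{-2h\Delta_j}}{\Delta_j}.$$

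These means sum to at most $22p\Phi\le C/200$ when $c_1$ is small. Let $V$ be the event that arm 1 is unwatched, the full costs sum to at most $C/2$, and the learner outputs arm 1 by round $T$. Then $P(V)\ge0.97$.

**Suspects.** Call $j\in J$ a *suspect* if it is unwatched, $\nu_j<\infty$, and its later raw rewards, each increased by $2\Delta$, would never cause a release. These events are independent across $j$.

The increased release walk has drift $2\Delta-\Delta_j-\Delta/4\ge\Delta/4$. So each $j\in J$ is a suspect with probability at least

$$0.99\,(1-e^{-5})\,e^{-2\Delta_j(h+2)}\ge e^{-2h\Delta}/60 .$$

If $h=0$, this probability is at least $0.98$. Therefore, if $M\ge2400$ or $h=0$, there are at least $M/120$ suspects with probability at least $0.9$. This follows from Chebyshev's inequality in the first case and Markov's inequality in the second.

**The learner must check the suspects.** Fix $j\in J$. Consider the instance in which arm $j$ has mean $\mu_j+2\Delta\in(\mu_1,1]$, under the same attacker. There, arm 1 is a wrong answer.

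In that instance, subtract $2\Delta$ from all rewards of arm $j$ after count $\nu_j$. On $\{\nu_j<\infty\}$, the law of the resulting sequence has density

$$\exp\big(2\Delta(S_j(\nu_j)-\nu_j\mu_1)+2\Delta\nu_j(\Delta_j-\Delta)\big)\ge e^{2h\Delta}$$

with respect to i.i.d. $\mathcal N(\mu_j,1)$ rewards.

Take an outcome under $\mu$ in which $V$ holds, $j$ is a suspect and $N_j\le C/(4\Delta)$. Match it with the outcome in the raised instance in which $j$ is watched, its rewards after $\nu_j$ are larger by $2\Delta$, and everything else is the same. The budget suffices in both runs, so the learner sees identical rewards and outputs arm 1. Safety on the raised instance gives

$$\frac p{1-p}\,e^{2h\Delta}\,P\big(V,\ j\text{ is a suspect},\ N_j\le C/(4\Delta)\big)\le\delta .$$

Sum over $j\in J$. The expected number of suspects with $N_j\le C/(4\Delta)$, counted on $V$, is at most $M/2400$. This number therefore reaches $M/240$ with probability at most $0.1$.

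So if $M\ge2400$ or $h=0$, then with positive probability $V$ holds and at least $M/240$ arms are each pulled more than $C/(4\Delta)$ times. By (10), $T\ge C\Phi/(960Z)$.

In the remaining case $M<2400$ and $\Phi=c_1C/\delta$. Then (10) gives $H\ge\Delta^{-2}=\Omega(\Phi^2/Z^2)=\Omega(C\Phi/Z^2)$. Together with (9), this proves Theorem 2. ∎

## 5 Sample complexity of general experiments under attack

The quadratic overhead is not special to best-arm identification. Let $\Theta$ be a finite set of at least two models. Model $\theta$ gives each arm $a$ of a finite set the reward law $\mathcal N(f_\theta(a),1)$, with $f_\theta(a)\in[0,1]$. The true model $\theta^*$ is drawn from a prior of full support that both parties know. The attacker acts as before and is not told $\theta^*$.

**Theorem 3:** *Let $\mathcal A$ be any procedure that makes $n$ adaptive pulls and produces an output. There is a learner that makes at most*

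$$(n+C^2)\Big(\frac{\log(|\Theta|\,n\,(C+2))}{\delta}\Big)^{O(1)}$$

*pulls and has the following property. Under every attack of budget $C$, the joint law of $\theta^*$ and its output is within total variation $\delta$ of the joint law of $\theta^*$ and the output of the unattacked $\mathcal A$.*

Against an oracle, the equal-gap instances of Section 2 need order $nC$ pulls, up to logarithms.

### 5.1 The learner

Symbols in this section are local. Assume $C\ge1$, and let $\eta$ be a small absolute multiple of $\delta$. Put

$$g=\log(3|\Theta|),\qquad \Lambda=1+\sqrt g/\eta,\qquad z=\lceil g/\eta\rceil .$$

Let $\varepsilon$ be the largest power of $1/2$ with

$$\varepsilon':=\varepsilon\big(3+2\log_2(1/\varepsilon)\big)\le\eta^3/(\Lambda C).$$

Let $T\ge1/\eta$ be a cap on the number of pulls, fixed at the end. Put $\lambda=\log(2T^3/\eta)$, $r(2)=1$, and $r(\rho)=\lceil128\lambda/(\varepsilon\rho)\rceil$ for $\rho\le1$.

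Each live model has a weight $W(\theta)$, equal to its prior probability times the likelihood of the observed rewards. The learner repeats the following epoch.

1. For each arm $a$, let $\bar f(a)$ be a $W$-median of $f_\theta(a)$ attained by a live model. Let $q(a)$ be the expected fraction of pulls that $\mathcal A$ gives to $a$ when the means are $\bar f$. Call $\theta$ *near* if $\sum_aq(a)(f_\theta(a)-\bar f(a))^2\le\eta^2/n$. If the near models carry at least a fraction $1-4\eta$ of the weight, simulate $\mathcal A$ internally with means $\bar f$ and return its output.

2. Otherwise draw $a\sim q$, and put $d_\theta=f_\theta(a)-\bar f(a)$ and $\rho=2$. Write $U$ for the live models with $|d_\theta|<\rho$, and call the other live models *suspended*. Pull $a$ until the epoch has at least $r(\rho)$ pulls. Before the first pull and after each pull, *shrink* as follows: while some power of two $w\in[\varepsilon,\rho)$ has $W\{w\le|d_\theta|<2w\}>(\varepsilon/w)W(U)$, set $\rho=w$.

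3. Let $\hat f$ be the observed mean of the epoch. If $\rho=2$ or $|\hat f-\bar f(a)|\le\rho/2$, delete the suspended models. Otherwise the epoch is *long*. Continue it to $r(\varepsilon)$ pulls without shrinking, recompute $\hat f$, and keep exactly those live models, suspended or not, with $|f_\theta(a)-\hat f|\le\varepsilon$.

The learner gives up after $T$ pulls, after $z$ long epochs, or if no model is left. Whenever shrinking ends,

$$\sum_{\theta\in U}W(\theta)|d_\theta|\le\varepsilon'W(U). \tag{11}$$

### 5.2 Proof of Theorem 3

Let $E'$ be the event that, in every epoch and for every $k$, the first $k$ raw rewards average to within $\sqrt{2\lambda/k}$ of $f_{\theta^*}(a)$. It fails with probability at most $\eta/T$. On $E'$, for $\rho\le1$, the observed mean after $r(\rho)$ pulls is accurate to $\rho/4$. So $\theta^*$ is never deleted, and a test that makes an epoch long gives the correct sign of $d_{\theta^*}$.

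Let $\mathcal F_t$ contain the raw history, the attacker's randomness and the learner's draws so far. Let $\pi_t$ be the posterior of $\theta^*$ given $\mathcal F_t$. Apply Pinsker's inequality to the sign of a raw reward. It shows that a pull of $a$ yields mutual information at least $\frac19\operatorname{Var}_{\pi_{t-1}}f_\theta(a)$ about $\theta^*$. The total information is at most $g$, so

$$\mathbb E\sum_t\operatorname{Var}_{\pi_{t-1}}f_\theta(I_t)\le9g. \tag{12}$$

**Distortion.** Define $\psi_t(\theta)$, starting from 1, as follows.

* At a pull in step 2, multiply it by $e^{-\alpha_td_\theta}$ if $\theta$ remains in $U$ after shrinking.
* At the end of a long epoch with signed total attack $A$, reset it for each survivor to its value at the start of the epoch times $e^{-A(f_\theta(a)-\hat f)}$.

During step 2 and between epochs, $W\propto\pi_t\psi_t$ on $U$. Between epochs, $U$ means the set of all live models.

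**Upward distortion.** Let $v$ be the sum of all increases of $\psi_t(\theta^*)$ over the run, where a reset is measured from the value at the start of its epoch. Then $v$ is bounded and $\psi_t(\theta^*)\le1+v$.

An increase at a pull is at most $|\alpha_t||d_{\theta^*}|\psi_t(\theta^*)\mathbf 1\{\theta^*\in U\}$. By (11), its mean given $\mathcal F_t$ is at most $\varepsilon'|\alpha_t|\,\mathbb E[1+v\mid\mathcal F_t]$. A reset adds at most $\varepsilon|A|(1+v)$. Hence $\mathbb Ev\le2C\varepsilon'\,\mathbb E(1+v)$, which gives $\mathbb Ev\le4\eta^3$.

**Downward distortion.** Let $u_t$ be the sum of $|\alpha_s||d_{\theta^*}|$ over the step-2 pulls $s\le t$ after which $\theta^*\in U$. Let $u$ be its final value. Then $\psi_t(\theta^*)\ge e^{-u_t-\varepsilon C}$. Keep the term of round $t$ only if

$$u_{t-1}\le1,\qquad \mathbb E[v\mid\mathcal F_{t-1}]\le1,\qquad \pi_t(\theta^*)\le\Lambda\pi_{t-1}(\theta^*).$$

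Apply (11) just before the pull. The kept term has mean at most $2e^2\Lambda\varepsilon'|\alpha_t|$ given $\mathcal F_t$. So the kept terms sum to more than $\eta$ with probability $O(\eta^2)$.

By the maximal inequality, the second condition ever fails with probability at most $4\eta^3$. For the third, let $\xi$ be the noise in round $t$, and put $D^2=\mathbb E_{\theta\sim\pi_{t-1}}(f_\theta(a)-f_{\theta^*}(a))^2\le1$. Jensen's inequality gives

$$\pi_t(\theta^*)/\pi_{t-1}(\theta^*)\le e^{D(|\xi|+1/2)}\le1+De^{|\xi|+1/2}.$$

The third condition thus fails at round $t$ with probability $O(\mathbb ED^2/(\Lambda-1)^2)$. Since $\mathbb ED^2$ is twice the expected variance in (12), these probabilities sum to $O(\eta^2)$.

If $u>\eta$ and these two conditions never fail, the kept terms sum to more than $\eta$. Hence $P(u>\eta)=O(\eta^2)$.

**The weights track the posterior.** Let $\mathcal B$ be the event that $E'$ fails or $u>\eta$. Call a moment *regular* if $\mathbb E[v+\mathbf 1_{\mathcal B}\mid\mathcal F_t]\le\eta$. By the maximal inequality, all moments are regular with probability $1-O(\eta)$.

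We have $|\psi_t(\theta^*)-1|\le v+2\eta+\mathbf 1_{\mathcal B}$, and $\theta^*$ can be deleted only on $\mathcal B$. So at a regular moment,

$$\sum_{\theta\in U}\pi_t(\theta)|\psi_t(\theta)-1|+\pi_t(\text{deleted})\le3\eta. \tag{13}$$

At a regular start of an epoch, the normalized weights are therefore within total variation $3\eta$ of $\pi_t$. If the learner returns then, $\theta^*$ is near with conditional probability at least $1-7\eta$. For a near model, Pinsker's inequality puts the simulated run within total variation $\eta/2$ of a real run of $\mathcal A$. It remains to show that the learner gives up with probability $O(\eta)$.

**Number of epochs.** Consider a regular start at which the learner does not return. The models that are not near have posterior mass at least $\eta$. Each closed side of $\bar f(a)$ has mass at least $1/4$, so $\mathbb E_{\pi_t}(f_\theta(a)-\bar f(a))^2\le5\operatorname{Var}_{\pi_t}f_\theta(a)$. The first pull of the epoch thus has expected variance at least $\eta^3/(5n)$. By (12), the expected number of such epochs is $O(gn/\eta^3)$.

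**Number of long epochs.** At a regular start, each strict sign of $d_\theta$ has posterior mass at most $3/4$. Let $\sigma$ be the sign found by the test if the epoch is long, and 0 otherwise. Apply the variational formula for relative entropy with the test function $-\mathbf 1\{\sigma\ne0,\ \sigma\ne\operatorname{sign}d_\theta\}$. Conditionally on the start and on $a$, the epoch yields information at least

$$\tfrac16P(\sigma\ne0)-P(\sigma\ne0,\ \sigma\ne\operatorname{sign}d_{\theta^*}).$$

The expected error terms sum to at most $T\cdot\eta/T$. So the expected number of long epochs with a regular start is $O(g)$, and there are $z$ of them with probability $O(\eta)$.

**Length of epochs.** Consider a regular moment at which the radius shrinks, ending at $\rho$. Let $\alpha$ be the attack just made, or 0 at the start of an epoch. I claim that

$$\varepsilon/\rho\le2\varepsilon|\alpha|+12\,\mathbb E\big[(1+v)\mathbf 1\{\theta^*\text{ is suspended}\}\mid\mathcal F_t\big]. \tag{14}$$

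This is clear if $|\alpha|\ge1/(2\rho)$, or if the suspended models have posterior mass at least $1/2$. Otherwise (13) gives $\sum_U\pi_t\psi_t\ge1/4$. On that scale, each model in the last suspended cell $\{\rho\le|d_\theta|<2\rho\}$ has weight $\pi_t\psi_te^{-\alpha d_\theta}\le3\pi_t\psi_t$. The shrinking criterion then gives (14).

An epoch has at most $\log_2(2/\varepsilon)$ shrinking moments. A model is suspended in at most $z+1$ epochs, because an epoch that is not long deletes it. So the right sides of (14) have expected sum $O(z\log(1/\varepsilon))$.

An epoch uses one pull if $\rho=2$. It uses at most $256\lambda/\varepsilon^2$ pulls if it is long, and at most $256\lambda/(\varepsilon\rho)$ otherwise. The expected number of pulls, counted on the event that all moments are regular, is therefore

$$O\big(gn/\eta^3+\lambda z\log(1/\varepsilon)/\varepsilon^2\big).$$

Choose $T$ to be at least $1/\eta$ times this bound. Since $\lambda$ is logarithmic in $T$, a value of the size stated in Theorem 3 suffices. Markov's inequality completes the proof. ∎

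## 6 Related work

Attacks that work without knowledge of the means were introduced in [1] and developed in [8][9]. The attack of [1] was applied to one identification policy in [2]. Theorem 2 applies to all policies: its attack either forces the stated number of samples, or produces a wrong answer with probability above $\delta$ on a neighbouring instance.

The closest defense is elimination with widened intervals [3], as analyzed against action-observing attackers in [4]. Used for identification, it takes $\tilde O(H+CG)$ pulls. Its regret contains a term $KC$, which [4] shows to be necessary for bounded rewards when the attack may depend on the instance. Bound (8) avoids that term in the present model. Related defenses appear in [10][11]. Another line of work restricts the attacker by making it act before it sees the chosen arm [3][12][13][14]. Identification of the best median under contamination is studied in [15]. Attackers that do not know the distribution were considered for non-sequential estimation in [16], but they also do not see the data. Without attacks, the instance-wise complexity is now known up to constants [17][18].

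Several tools here have earlier sources. Exchanging arms under a random labelling is used for lower bounds in [19]. Clones come from the analysis of shuffling in differential privacy [6]. Sampling in inverse proportion to rank goes back to Successive Rejects [20], though the learner here uses the best rank an arm has ever held. Step 1 in Section 5.1 is analogous to halving with membership queries [21].

## 7 Conclusion

Against an attacker that must learn the arms, the sample complexity of best-arm identification is $H+\min\{C^2/\delta,CG\}$, up to the logarithms and the factor $\kappa$ in Theorems 1 and 2. An overhead of about $C^2$ also protects arbitrary sequential Gaussian experiments over finite model classes.

The results assume a known bound on the budget, and I have not determined the exact logarithmic factors. They also rely on noise. With noiseless rewards in $\{0,1\}$, the attacker recognizes the best arm on its first pull and is as strong as an oracle.
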